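\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\eps{\varepsilon}
\newcommand\T{\mathcal T}
\newcommand\V{\mathcal V}
\newcommand\CC{\mathcal C}
\newcommand\bA{\mathbf A}
\newcommand\bB{\mathbf B}
\newcommand\bS{\mathbf S}
\newcommand\bT{\mathbf T}
\newcommand\bU{\mathbf U}
\newcommand\lay[1]{\langle #1\rangle}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}
\allowdisplaybreaks

\title{\huge\bf A single entropy inequality gives the tension of every pair in the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tension of two finite random variables $X$ and $Y$ is the minimum over
$Z$ of $I(X;Z|Y)+I(Y;Z|X)+I(X;Y|Z)$. We construct one linear entropy
inequality, with a fixed number of auxiliary variables, which bounds this sum
from below by an expression not containing $Z$. For every pair the bound is
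exact in the limit, when the auxiliary variables are jointly distributed with
many independent copies of the pair. The same holds for each choice of
positive integer weights on the three terms, with an inequality depending on
the weights only.
\end{abstract}

\section{Preliminaries}\label{sec:intro}

G\'acs and K\"orner \cite{GK} determined when the mutual information of two
memoryless sources can be extracted from both. Prabhakaran and Prabhakaran
\cite{PP} measured the failure of extractability by the tension region
$\T(X;Y)$, formed by the points
$$
 \langle\, I(X;Z|Y),\ I(Y;Z|X),\ I(X;Y|Z)\,\rangle
$$
as $Z$ varies. It is compact and convex, and it contains the origin exactly
in the extractable case. Write $\tau(X;Y)$ for the least coordinate sum of
its points. Throughout, random variables take finitely many values and
logarithms are natural.

One variable $Z$ proves an upper bound on $\tau$, while a lower bound is a
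statement about all of them. Csirmaz \cite{Cs} observed that lower bounds can
be proved by examples as well. The inequality of Makarychev, Makarychev,
Romashchenko and Vereshchagin \cite{MMRV} gives
\begin{align*}
 \tau(X;Y)\ge{}& I(X;Y)-I(X;Y|U_1)\\
 &-I(X;Y|U_2)-I(U_1;U_2)
\end{align*}
for any $U_1,U_2$. We call such variables \emph{witnesses}. The right-hand
side is the violation of Ingleton's inequality, and \cite{Cs} shows that it
can be made positive whenever $\tau$ is positive.

These witnesses detect the tension but do not measure it. Matveev and
Romashchenko \cite{MR} found that pairs given by good expanders, whose mutual
information is far from extractable, obey Ingleton's inequality up to a
logarithmic error. The size of the gap is raised as a problem in \cite{CC}.
In network coding, Thakor, Chan and Grant \cite{TCG} improved outer bounds by
auxiliary variables whose number grows with the alphabet. We show that with a
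suitable fixed inequality the gap disappears.

\begin{theorem}\label{thm:main}
For any positive integers $\alpha,\beta,\gamma$ there are an integer $k$ and
an integer linear combination $\phi$ of the joint entropies of $X$, $Y$ and
$\bU=(U_1,\dots,U_k)$ with the following properties. Put
$$
 \Delta=\alpha I(X;Z|Y)+\beta I(Y;Z|X)+\gamma I(X;Y|Z).
$$
\begin{enumerate}
\item $\phi(\bU,X,Y)+\Delta\ge0$ is a valid entropy inequality.
\item For every pair $X,Y$,
$$
 \min_Z\Delta=\sup_{n,\bU}\ -\frac1n\,\phi(\bU,X^n,Y^n),
$$
where $\bU$ is jointly distributed with $n$ i.i.d.\ copies of the pair.
\end{enumerate}
\end{theorem}

For unit weights, $\phi\ge0$ is thus a linear rank inequality, like
Ingleton's, whose supremal rate of violation over a pair is exactly
$\tau(X;Y)$. Varying the weights, every point outside the increasing hull of
$\T(X;Y)$ is excluded by witnesses. This is a converse to the observation of
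\cite{Cs}.

We prove a more general statement. A \emph{form} is an integer linear
combination of the joint entropies of a fixed number of variables. For a form
$\Phi$ in a tuple $\bS$, let $\Phi(\bS|Z)$ be its value with all entropies
conditioned on $Z$, and put
$$
 \Phi^*(\bS)=\sup\nolimits_Z\Phi(\bS|Z).
$$
This is finite and depends only on the distribution of $\bS$. A \emph{source}
is a tuple $\mathbf X=(V,X_1,\dots,X_r)$ in which each $X_j$ is a function of
$V$.

\begin{theorem}\label{thm:gen}
Fix positive integers $r,c$, and let
$$
 \Psi(\mathbf X)=\sum_{j=1}^r H(V|X_j)-c\,H(V).
$$
There is a form $\varphi$, depending only on $r$ and $c$, such that
$\Psi^*(\mathbf X)\le\varphi(\bU,\mathbf X)$ for every source and all $\bU$,
and for every source
$$
 \Psi^*(\mathbf X)=\inf_{n,\bU}\ \frac1n\,\varphi(\bU,\mathbf X^n).
$$
\end{theorem}

To get Theorem \ref{thm:main}, take $V=XY$ and $c=\gamma$, and let the $X_j$
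list $Y$ exactly $\alpha+\gamma$ times and $X$ exactly $\beta+\gamma$ times.
Then $\Delta=\alpha H(X|Y)+\beta H(Y|X)-\Psi(\mathbf X|Z)$, so
$\phi=\varphi-\alpha H(X|Y)-\beta H(Y|X)$ works.

We do not claim exactness for $n=1$, and we have not tried to make $k$ small.
Besides copying \cite{ZY}, our proof of validity maximizes over $Z$, so we do
not claim that finitely many copy steps yield the inequality.

\smallskip

The plan is to bound $\Psi^*$ by a long argument whose steps are all instances
of one inequality. When the steps are run side by side on independent samples,
their inputs and outputs cancel. Section \ref{sec:ind} makes this precise.
Sections \ref{sec:race} and \ref{sec:codes} prepare the steps, and Section
\ref{sec:proof} puts them together.

Several ideas are borrowed. Optimal auxiliary variables are compared on
product distributions in \cite{GN}. A fixed set of variables carries an
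unbounded computation in \cite{undec}. We also use the revealing of random
coordinates \cite{Mo}, multiplicative weights \cite{CL}, the duality behind
Brascamp--Lieb inequalities \cite{BL}, and bits-back coding \cite{HC}.

\smallskip

We end this section with some conventions. We write $A\equiv B$ if each of
$A$, $B$ is a function of the other. To \emph{attach} $Z$ to $\bS$ is to make
it conditionally independent of all other variables given $\bS$, keeping the
distribution of $\bS Z$.

A \emph{condition} is a statement $I(A;B|G)=0$, which includes functional
dependence, and $I(A;B|G)$ is its \emph{defect}. Suppose that a linear
inequality in a fixed number of variables follows from the Shannon
inequalities, some linear equalities, and some conditions. Then the conditions
can be dropped at the price of a fixed integer multiple of the sum of their
defects. Indeed, the remaining constraints define a polyhedral cone, and only
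its finitely many extreme rays have to be checked. We call this
\emph{relaxing} the conditions.

A function on a finite set $\Omega$ is applied to a random element of
$\Omega^d$ coordinatewise. The coordinates may have any joint distribution.
Functional dependencies valid on $\Omega$ remain valid, and so do their
Shannon consequences.

Two such consequences are used repeatedly. If $a$ is a function of $GA$ and
$u$ is a function of $GaU$, then
\begin{equation}\label{eq:rect}
 I(A;U|Gau)\le I(A;U|G).
\end{equation}
If $P$ and $T$ lie in an abelian group determined by $G$, then
\begin{equation}\label{eq:pad}
 H(P|TG)\ge H(T|PG)-I(T;P+T|G),
\end{equation}
because $H(P|TG)=H(P+T|TG)$ and $H(P+T|G)\ge H(T|PG)$.

\section{Induction in a single inequality}\label{sec:ind}

\begin{lemma}\label{lem:ind}
Let $\Phi$ be a form, and let $\CC_0,\CC_1,\dots$ be classes of distributions
of its tuple, $\CC_0$ consisting of constants. Suppose that a form $e$
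satisfies the following.
\begin{itemize}
\item[(a)] For all distributions,
$\Phi^*(\bS)\le\Phi^*(\bS^+)+e(\bS,\bS^+,\bU)$.
\item[(b)] For $t\ge1$, $\bS\in\CC_t$ and $\eps>0$, some power $\bS^n$ has an
extension by $\bS^+\in\CC_{t-1}$ and $\bU$ with
$e(\bS^n,\bS^+,\bU)\le\eps n$.
\end{itemize}
Then there is a form $e'$ such that $\Phi^*(\bA)\le e'(\bA,\bU')$ for all
distributions, and $\inf_{n,\bU'}e'(\bA^n,\bU')/n\le0$ for every
$\bA\in\bigcup_t\CC_t$.
\end{lemma}

\begin{proof}
Let $\bA\bB$ be the tuple of the pairs $A_iB_i$. There is an integer $C$,
depending only on $\Phi$, such that
\begin{align}
 \Phi^*(\bA)+\Phi^*(\bB)&\le\Phi^*(\bA\bB)+C\,I(\bA;\bB),\label{eq:join}\\
 \Phi^*(\bA)&\le\Phi^*(\bB)+C\,d(\bA,\bB,\kappa)\label{eq:move}
\end{align}
for all distributions, where
$$
 d=I(\bA;\kappa)+\sum\nolimits_i\big(H(A_i|B_i\kappa)+H(B_i|A_i\kappa)\big).
$$
For (\ref{eq:join}) attach $Z_1$ to $\bA$ and $Z_2$ to $\bB$, and condition on
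$Z_1Z_2$. For (\ref{eq:move}) attach $Z$ to $\bA$, and condition $\bB$ on
$Z\kappa$. In each case the values of $\Phi$ match when the error term is
zero, and we relax this condition.

Introduce a further tuple $\bS^\circ$ and variables $\kappa_1,\kappa_2$, and put
\begin{align*}
 e'={}&e(\bS,\bS^+,\bU)+C\,I(\bA;\bS^+)\\
 &+C\,d(\bA\bS^+,\bS^\circ,\kappa_1)+C\,d(\bS^\circ,\bS,\kappa_2).
\end{align*}
Apply (\ref{eq:join}), then (\ref{eq:move}) twice, then (a). This gives
$\Phi^*(\bA)+\Phi^*(\bS^+)\le\Phi^*(\bS^+)+e'$, which is the first claim.

For the second, let $\bS_0\in\CC_t$; we may assume $t\ge1$. Use (b) $t$ times
with $\eps/t$, step $i$ leading from $\bS_i^{n_i}$ to $\bS_{i+1}$. Put
$N_i=n_i\cdots n_{t-1}$ and $N_t=1$. Join $N_{i+1}$ copies of step $i$, for
all $i<t$, independently. Then $\bS$ consists of $N_i$ copies of $\bS_i$ for
$0\le i<t$, and $\bS^+$ consists of $N_i$ copies of $\bS_i$ for $0<i\le t$.
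Moreover, $e\le\eps N_0$.

Let $\bA$ be an independent copy of $\bS_0^{N_0}$, and $\bS^\circ$ an
independent copy of $\bS$. As $\bS_t$ is constant, $\bA\bS^+$, $\bS^\circ$
and $\bS$ have the same distribution after renaming values. Take $m$ i.i.d.\
copies of everything. It remains to find $\kappa$ with
$d(\bB^m,\bar\bB^m,\kappa)=o(m)$ whenever $\bB$ and $\bar\bB$ are independent
and identically distributed.

Sort both sequences, breaking ties uniformly at random. Matching equal ranks
defines a permutation $\pi$. It is independent of $\bB^m$, since the
permutation sorting $\bar\bB^m$ is uniform. By the law of large numbers, the
expected number of matched positions with different values is $o(m)$. So the
list of these positions, with both values, has entropy $o(m)$. Let $\kappa$
be $\pi$ together with this list.
\end{proof}

\section{Columns of different lengths}\label{sec:race}

The first application of Lemma \ref{lem:ind} will let us choose among
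arbitrarily many codes using a bounded number of variables.

A \emph{race} is a finite set $\Omega$ with the following data. Each point has
a \emph{name} $a$. Some names are \emph{blank}, and at such points all other
functions take a fixed blank value. Every other point has values $B,\Xi,N,Y$
and a list of \emph{columns}. Column $\mu$ is a sequence
$D_{\mu,0},\dots,D_{\mu,2L_\mu}$ in a cyclic group, with $L_\mu\ge1$. All
entries but the last are \emph{inner}. One column is \emph{marked}. We
require:
\begin{itemize}
\item The name determines the group, the lengths $L_\mu$ and the mark. No
column is shorter than the marked one.
\item Inner entries are functions of $a\Xi$, and $N,Y$ are functions of
$a\Xi B$.
\item Last entries are functions of $aBNY$. Given $a$, the last entry of the
marked column is equivalent to $BN$.
\end{itemize}
Let $F_i$ list the entries of index $i$ in all columns, and let $D_i$ be the
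marked one among them. Let $\Gamma$ consist of $B$, $Y$ and all inner entries.
For $p=0,1$, let $U_p$ list the sums $D_{\mu,i}+D_{\mu,i+1}$ with $i$ of parity
$p$, and let $A_p$ consist of $B,N,Y$ and the entries of the other parity. Put
\begin{align*}
 \Theta={}&H(B|a\Xi)+H(N|a\Gamma)-H(D_0|a)\\
 &-I(A_0;U_0|a)-I(A_1;U_1|aF_0),
\end{align*}
and let $\bT$ be the tuple of the variables occurring here.

\begin{lemma}\label{lem:race}
There is a form $e_\Theta$ such that $\Theta^*(\bT)\le e_\Theta(\bT,\bU)$ for
all distributions, and $\inf_{n,\bU}e_\Theta(\bT^n,\bU)/n\le0$ whenever $\bT$
comes from a random element of $\Omega^d$ for a race $\Omega$.
\end{lemma}

\begin{proof}
A point \emph{finishes} if its marked column has $L_\mu=1$. Form a new race by
giving all blank and all finishing points the same blank name, and deleting
the first two entries of every column elsewhere. A superscript $+$ refers to
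the new race. A superscript $\circ$ keeps a function at the finishing points
and blanks it elsewhere. Put $J=aF_0F_1N^\circ\Gamma^\circ$. We claim
\begin{equation}\label{eq:racestep}
 \Theta(\bT)\le\Theta(\bT^+|J).
\end{equation}

Since $J$ is a function of $a\Xi B^\circ$, and also of $a\Gamma N^\circ$,
\begin{align*}
 H(B|a\Xi)&\le H(B^\circ|a\Xi)+H(B^+|J\Xi^+),\\
 H(N|a\Gamma)&\le H(N^\circ|a\Gamma)+H(N^+|J\Gamma^+).
\end{align*}
Put $I_0=I(A_0;F_0+F_1|a)$ and $I_1=I(A_1;F_1+F_2|aF_0)$. We have
\begin{align*}
 J&\equiv(a,\ F_0+F_1,\ F_1,\ A_0^\circ,\ U_0^\circ),\\
 JF_0^+&\equiv(a,\ F_0,\ F_1+F_2,\ F_2,\ A_1^\circ,\ U_1^\circ).
\end{align*}
Hence the chain rule and (\ref{eq:rect}) give
\begin{align*}
 I(A_0;U_0|a)&\ge I_0+I(A_0^+;U_0^+|J),\\
 I(A_1;U_1|aF_0)&\ge I_1+I(A_1^+;U_1^+|JF_0^+).
\end{align*}
Finally, use (\ref{eq:pad}) twice, and note that $D_2$ is equivalent to
$B^\circ N^\circ D_0^+$ given $a$:
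\begin{align*}
 &H(D_0|a)+I_0+I_1\ge H(D_1|aF_0)+I_1\\
 &\quad\ge H(D_2|aF_0F_1)\\
 &\quad\ge H(B^\circ|a\Xi)+H(N^\circ|a\Gamma)+H(D_0^+|J).
\end{align*}
Adding these inequalities proves (\ref{eq:racestep}).

The derivation uses the same finite list of variables and functional
dependencies for every race. Relaxing the dependencies gives (a) of Lemma
\ref{lem:ind}, with an error that vanishes on races. For $t\ge1$ let $\CC_t$
come from the races whose marked columns have $L_\mu\le t$. Then (b) holds
with $n=1$.
\end{proof}

\section{Sequential codes}\label{sec:codes}

Fix a source, and let $\V=\{1,\dots,|\V|\}$ be the support of $V$. For a
distribution $Q$ on $\V$, let $\psi(Q)$ be the value of $\Psi$ when $V$ has
distribution $Q$. Then $\Psi^*(\mathbf X)$ is the concave envelope of $\psi$ at
the distribution of $V$, which is an interior point. A supporting hyperplane
gives a function $\ell$ on $\V$ with
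\begin{equation}\label{eq:ell}
 \psi(Q)\le\mathbb E_Q\ell\ \text{ for all }Q,\qquad
 \mathbb E\,\ell(V)=\Psi^*(\mathbf X).
\end{equation}
Point masses show that $\ell\ge0$.

Put $s=r+c$. Let $C_j=X_j$ for $j\le r$, and $C_j=V$ for $r<j\le s$. Given
integers $h$ and $1/\eps$, take $\rho_1,\dots,\rho_h\in\{1,\dots,1/\eps\}$.
For $t\le h$, let $B_t$ be $(\rho_t,V)$ if $\rho_t=1$, and $\rho_t$ otherwise.
Put $B_{h+1}=V$. A sequence of \emph{labels} $\nu_1,\nu_2,\ldots\in\V$ is
\emph{consistent} if $\nu_t=V$ whenever $t\le h$ and $\rho_t=1$.

\begin{lemma}\label{lem:codes}
For every $\sigma>0$ there are $h$, $\eps$ and distributions $q_{t,j}$ on the
values of $B_t$, for $t\le h+1$ and $j\le s$, as follows. The distribution
$q_{t,j}$ depends only on $C_j$, $B_{<t}$, $\nu_{<t}$ and, when $j>r$, on
$\nu_t$. For all values of $V$ and the $\rho_t$, and all consistent labels,
$$
 \sum_{t,j}\log\frac1{q_{t,j}(B_t)}\le sh\log\frac1\eps+\ell(V)+\sigma.
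$$
\end{lemma}

\begin{proof}
For a function $Q$ on $\V$, let $Q_j(v)$ be the sum of $Q(v')$ over all $v'$
with $X_j(v')=X_j(v)$. For a positive distribution $Q$ define $w>0$ by
\begin{equation}\label{eq:w}
 w(v)^r=e^{-\ell(v)}Q(v)^c\prod\nolimits_{j\le r}Q_j(v).
\end{equation}
Let $z=\sum_vw(v)$ and $P=w/z$. Average $r\log(w/P)$ over $P$. Since
cross-entropy is at least entropy, we get
$r\log z\le\psi(P)-\mathbb E_P\ell\le0$. Thus $z\le1$.

Choose a small $\delta>0$, and then $\eps$ much smaller. Put $\theta=1-\delta$
and $h=\lceil\log|\V|/(\delta\eps)\rceil$. We maintain a distribution $Q$,
initially uniform. In round $t\le h$ put
$$
 g_j(v)=\begin{cases}w_j(v)/Q_j(v)&\text{if }j\le r,\\
 \mathbf 1[v=\nu_t]/Q(v)&\text{if }j>r,\end{cases}
$$
and let $g$ be the average of these $s$ functions. Then $\mathbb E_Qg\le1$.
The distribution $Q'$ of the next round is proportional to
$Q\cdot(1+(\eps/\delta)(g-1))$, and hence is at least this function. Every
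$Q$ that occurs is at least $(1-\eps/\delta)^h/|\V|$, which stays away from
zero as $\eps\to0$. So the $g_j$ are bounded. Implied constants below depend
only on $\delta$ and the source.

Suppose that no earlier $\rho$ equals $1$. On the values $(1,v)$ with $v$
compatible with the given $C_j$, set
$$
 q_{t,j}(1,v)=\begin{cases}\theta\eps\,w(v)/Q_j(v)&\text{if }j\le r,\\
 \theta\eps\,g_j(v)&\text{if }j>r.\end{cases}
$$
These have total mass $\theta\eps g_j(V)$. Spread the rest evenly over the
values $\rho_t\ne1$. If an earlier $\rho$ equals $1$, then $B_{<t}$ determines
$V$, and we give mass $\eps$ to each possible value of $B_t$. In round $h+1$
use the point mass at $V$ if some $\rho_t$ equals $1$, and the uniform
distribution otherwise.

The \emph{excess} of round $t\le h$ is $\sum_j\log(\eps/q_{t,j}(B_t))$. Before
the first round with $\rho_t=1$ it equals
\begin{align*}
 &\sum_j\log\frac{1-\eps}{1-\theta\eps g_j(V)}
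   =s\eps\big(\theta g(V)-1\big)+O(\eps^2)\\
 &\qquad\le s\theta\delta\log\frac{Q'(V)}{Q(V)}-s\delta\eps+O(\eps^2).
\end{align*}
The logarithms telescope, so $u$ such rounds have total excess at most
$s\delta\log|\V|-s\delta\eps u+O(\eps)$. In the first round with $\rho_t=1$ we
have $\nu_t=V$, and by (\ref{eq:w}) the excess is $\ell(V)-s\log\theta$. After
that the excess is zero, and round $h+1$ costs nothing. If there is no such
round, then round $h+1$ costs $s\log|\V|\le s\delta\eps h$. In both cases the
sum in the lemma is at most
$$
 sh\log(1/\eps)+\ell(V)+s\delta\log|\V|-s\log\theta+O(\eps).
$$
This suffices for small $\delta$ and $\eps$.
\end{proof}

\section{The duality theorem}\label{sec:proof}

We now turn these codes into witnesses. Fix $\sigma$, take the codes of Lemma
\ref{lem:codes}, and let $M$ be a large integer. Add a round $h+2$ with
$B_{h+2}=\rho_0\in\{1,\dots,M^2\}$ and uniform $q_{h+2,j}$. Put $M_t=M$ for
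$t\le h+1$, $M_{h+2}=M^2$, and $E=(V,\rho_0,\dots,\rho_h)$.

A \emph{digit} has a \emph{size} $m$, which is a function of $E$, and the
value $\xi\bmod m$. Each digit has its own coordinate $\xi$, ranging over the
residues modulo a common multiple of all sizes. Let $\Xi$ list these
coordinates. A \emph{link} has a \emph{pad} $P$, which is a digit or a pair of
digits, and a \emph{table} $T$, which is a function of $E$ and of other digits
with values in the group of $P$. Its \emph{sum} is $P+T$.

A \emph{layer} is a family $R=(R_\mu)$ of digits or pairs of digits. It is
indexed by all label sequences $\mu$ of some length, ordered
lexicographically. The initial layer is a single digit of size
$$
 m_0(V)=\big\lceil e^{\ell(V)+2\sigma}\eps^{-sh}M^{2s}\big\rceil .
$$
Round $t$ creates further layers by tests $1,\dots,r$, then a branching, then
tests $r+1,\dots,s$.

\smallskip
\emph{Test $j$} does the following for each digit $R_\mu$ of the current
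layer. Let $m$ be the size of $R_\mu$.
\begin{enumerate}
\item Create digits $D_{\mu,0}$ and $R'_\mu$ of sizes $M_t$ and
$\lfloor m/M_t\rfloor$. A \emph{split} link has pad $R_\mu$, and its table
encodes this pair injectively. If $m<M_t$, use the table $0$ and give $R'_\mu$
size $1$.
\item Create digits $D_{\mu,i}$ of size $M_t$ for $0<i<2L_\mu$, where the
positive integers $L_\mu$ strictly decrease with $\mu$. Create a digit $N_\mu$
of size $1+\lfloor(M_t-d_t)\,q_{t,j}(B_t)\rfloor$. Here $d_t$ is the number of
values of $B_t$, and the code uses the labels $\mu$. Summed over the values of
$B_t$ these sizes are at most $M_t$. So, for fixed $\mu,C_j,B_{<t}$, we can
encode $(B_t,N_\mu)$ injectively as a residue $D_{\mu,2L_\mu}$ modulo $M_t$.
\item For $0\le i<2L_\mu$ add a link with pad $D_{\mu,i}$ and table
$D_{\mu,i+1}$, called \emph{even} or \emph{odd} according to $i$. Add a
\emph{plain} link with pad $D_{\mu,0}$ and table $0$.
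\item A \emph{merge} link has pad $(N_\mu,R'_\mu)$. Its table is a bijective
image of a new digit $R''_\mu$, whose size is the product of the two sizes.
\end{enumerate}
Thus the test passes through the layers $R$, $(D_0,R')$, $(N,R')$ and $R''$,
where $D_0=(D_{\mu,0})_\mu$.

The \emph{branching} puts $R_{\mu,0}=R_\mu$ and creates digits
$\tilde R_{\mu,i}$ and $R_{\mu,i+1}$ of the same size, for $0\le i<|\V|$. Links
of a first kind have pad $R_{\mu,i}$ and table $\tilde R_{\mu,i}$. Links of a
second kind have pad $\tilde R_{\mu,i}$ and table $R_{\mu,i+1}$. The new layer
has $R_{\mu,\lambda}$ at the index $\mu\lambda$, for $\lambda\in\V$.

\smallskip
For large $M$ the exceptional case $m<M_t$ does not occur in round $t$ if the
first $t-1$ labels are consistent. Indeed, along consistent labels a test in
rounds $1,\dots,h+1$ multiplies the size by $q_{t,j}(B_t)+o(1)$ as
$M\to\infty$. By Lemma \ref{lem:codes} the size stays at least $M^{2s}$. This
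suffices for the $s$ tests of the last round. If the label of round $t\le h$
is the first inconsistent one, the remaining $c$ tests of that round each
divide the size by at most $2M$, leaving at least $M$.

The \emph{color} of a link is its kind together with the number $j$ of its
test, if any. It does not record $t$ or $\mu$, so there are $5s+2$ colors. The
pads of one color are disjoint, and their digits do not occur in the tables of
that color.

\smallskip
For $1\le t\le h+2$, let $\Omega_t$ consist of a point $*$ and of all
$(\nu,E,\Xi)$ with $\nu$ a consistent sequence of $t-1$ labels. Put
$\Omega_{h+3}=\{*\}$. We define functions on $\Omega_t$. At $*$ they are all
blank, except that $V(*)=1$. Let $W$ be the identity, $B=B_t$, and
$K=(\nu,B_{<t})$. The \emph{past} $R^-$ of a layer $R$ consists of $K$, $E$,
and all digits outside $R$ created by the time $R$ is reached. For a color
$f$:
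\begin{itemize}
\item $A_f$ consists of $K$, $E$ and all digits lying in no pad of color $f$.
\item $U_f$ lists the sums of the links of color $f$ in rounds $\ge t$.
\item If $f$ is the plain, even or odd color of test $j$, then $G_f$ consists
of $K$, $C_j$, and the digits $D_{\mu,i}$, $N_\mu$ of test $j$ in rounds $<t$.
Otherwise $G_f$ consists of $K$, $E$, and the digits of the links of color $f$
in rounds $<t$.
\end{itemize}
With $R$ the layer at which round $t$ starts, put
\begin{align*}
 \Phi={}&\sum_{j=1}^sH(E|KC_j\Xi)-c\,H(V|K)\\
 &-H(R_\nu|R_{<\nu}R^-)-\sum_fI(A_f;U_f|G_f).
\end{align*}
This is a form in a tuple $\bS$ whose length depends only on $r$ and $c$.

On $\Omega_t\times\V$, let $\Lambda$ be the second coordinate. The
\emph{successor} of a point is $(\nu\Lambda,E,\Xi)$ if this belongs to
$\Omega_{t+1}$. Otherwise it is $*$, and we say that the point \emph{stops}.
Let $\bS^+$ be the tuple evaluated at the successor. Let $O$ equal $E$ where
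$\nu\Lambda$ is inconsistent, and be blank elsewhere. Let $J$ consist of
$K,B,\Lambda$ and, at stopping points, of $E$ and all digits.

\begin{lemma}\label{lem:round}
There are races on $\Omega_t\times\V$ with tuples $\bT_j$, and functions $J_j$,
for $j\le s$, such that the equalities
\begin{equation}\label{eq:copy}
\begin{gathered}
 I(\Lambda;W|KB)=0,\qquad H(O|KB\Lambda)=0,\\
 I(\Lambda;B|K)=I(V;B|K)
\end{gathered}
\end{equation}
imply
\begin{equation}\label{eq:round}
 \Phi(\bS)\le\Phi(\bS^+|J)+\sum\nolimits_j\Theta(\bT_j|J_j).
\end{equation}
The implication uses only Shannon inequalities and functional dependencies
valid on $\Omega_t\times\V$. The number of functions involved and the pattern
of these dependencies depend only on $r$ and $c$.
\end{lemma}

\begin{proof}
Put $a_j=KC_j$ for $j\le r$ and $a_j=KC_j\Lambda$ for $j>r$, and let
$b_j=H(B|a_j\Xi)$. We treat the parts of $\Phi$ in turn.

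\emph{The first line.} By (\ref{eq:copy}), $J$ is determined by
$KB\Lambda\Xi$, and $I(\Lambda;W|K)=I(V;B|K)$. The chain rule and the first
equality in (\ref{eq:copy}) give, for $j\le r$,
$$
 H(E|KC_j\Xi)\le b_j+H(E^+|JC_j^+\Xi^+).
$$
For $j>r$ we first condition on $\Lambda$, and get the same bound with
$I(V;B|K)$ added. These $c$ extra terms are absorbed by
$$
 H(V|K)\ge I(V;B|K)+H(V^+|J).
$$
Thus the first line of $\Phi(\bS)$ exceeds that of $\Phi(\bS^+|J)$ by at most
$\sum_jb_j$.

\emph{The colors.} Let $U_f^t$ be the part of $U_f$ from round $t$, and put
$\delta_f=I(A_f\Lambda;U_f^t|G_f)$. Since $KB$ is a function of $A_f$, adding
$\Lambda$ to $A_f$ does not change $I(A_f;U_f|G_f)$. Up to equivalence,
$JG_f^+$ arises from $G_fU_f^t$ by adding a function of $A_f\Lambda$, and then
$U_f$ at the stopping points. This is because a pad and a sum determine each
other once the table is given. By the chain rule and (\ref{eq:rect}),
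$$
 I(A_f;U_f|G_f)\ge\delta_f+I(A_f^+;U_f^+|JG_f^+).
$$

\emph{The layers.} From the branching on, write $\nu$ for $\nu\Lambda$. For any
layer put $\lay R=H(R_\nu|R_{<\nu}R^-\Lambda)$. By (\ref{eq:copy}), for the
first layer of the round this is the corresponding entropy in $\Phi(\bS)$. For
the last layer it is at least the corresponding entropy in $\Phi(\bS^+|J)$. So
it remains to show that during the round $\lay R$ drops by at least
\begin{equation}\label{eq:drop}
 \sum\nolimits_j\big(b_j-\Theta(\bT_j|J_j)\big)-\sum\nolimits_f\delta_f.
\end{equation}

Let $f$ be a split, merge or branching color, used in an operation starting at
the layer $R$. Then $R^-$ is equivalent to $G_f$ together with a function of
$A_f$. Let $G$ consist of $R^-\Lambda$, some digits outside the pads of color
$f$, and all digits of some links of color $f$ in round $t$. Let $P,T$ list
the pads and tables of some further such links. All these choices may depend
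on $K\Lambda$. By (\ref{eq:rect}) and (\ref{eq:pad}),
\begin{equation}\label{eq:link}
 H(P|TG)\ge H(T|PG)-\delta_f.
\end{equation}

For a split or a merge, include in $G$ the members of both layers with index
$\mu<\nu$, and apply (\ref{eq:link}) to the link at $\nu$. Its table is
injective, because the exceptional case does not occur. We get
\begin{equation}\label{eq:sm}
\begin{aligned}
 \lay R&\ge\lay{D_0,R'}-\delta_{\rm split},\\
 \lay{N,R'}&\ge\lay{R''}-\delta_{\rm merge}.
\end{aligned}
\end{equation}

For the branching, keep $\nu$ for the old sequence. Let $G$ consist of
$R^-\Lambda$ and all $R_{\mu,i},\tilde R_{\mu,i}$ with $\mu<\nu$. Let $P$, $Q$
and $P'$ list $R_{\nu,i}$, $\tilde R_{\nu,i}$ and $R_{\nu,i+1}$, respectively,
for $0\le i<\Lambda$. Let $\delta$ be the sum of $\delta_f$ over the two
branching colors. Apply (\ref{eq:link}) to each, adding $R_\nu$ to $G$ for the
second. Since $H(Q|PG)\ge H(Q|P'R_\nu G)$, this gives
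$$
 H(P|QG)\ge H(P'|QR_\nu G)-\delta.
$$
Now $R_\nu P'\equiv PR_{\nu,\Lambda}$, and therefore
\begin{align*}
 \lay R&\ge H(R_\nu|QG)\\
 &=H(PR_{\nu,\Lambda}|QG)-H(P'|QR_\nu G)\\
 &\ge H(R_{\nu,\Lambda}|PQG)-\delta.
\end{align*}
The last entropy is at least the value of $\lay\cdot$ on the new layer.

The middle of test $j$ remains. Its race has name $a_j$ and is blank over $*$.
Its data are $B$, $\Xi$, $N=N_\nu$ and $Y=N_{<\nu}$. The marked column is
$(D_{\nu,i})_i$. The other columns are $(D_{\mu,i})_{i\ge2}$ for $\mu<\nu$,
reindexed from $0$. None is shorter than the marked one, as $L_\mu>L_\nu$. The
other requirements on a race hold by construction.

Let $G$ consist of $a_j$ and the common value of $G_f$ for the plain, even and
odd colors of this test. Let $J_j$ consist of $G$ and all
$D_{\mu,0},D_{\mu,1}$ with $\mu<\nu$. It is a function of $a_j\Xi$, so the
first term of $\Theta(\bT_j|J_j)$ is $b_j$. The variable $J_j$ adds whole even
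links to $G$, while $J_jF_0$ adds whole odd links and digits outside the odd
pads. By (\ref{eq:rect}), the two mutual informations in $\Theta(\bT_j|J_j)$
are at most $\delta_{\rm even}$ and $\delta_{\rm odd}$. Hence
\begin{align*}
 H(D_{\nu,0}|J_j)\ge{}&b_j+H(N_\nu|J_j\Gamma)-\Theta(\bT_j|J_j)\\
 &-\delta_{\rm even}-\delta_{\rm odd}.
\end{align*}
Let $G'$ be the conditioning variable in $\lay{D_0,R'}$. The pair $G'R'_\nu$
is determined by $G$, $D_{<\nu,0}$ and $A_{\rm plain}\Lambda$. So
\begin{align*}
 \lay{D_0,R'}&=H(R'_\nu|G')+H(D_{\nu,0}|G'R'_\nu)\\
 &\ge H(R'_\nu|G')+H(D_{\nu,0}|GD_{<\nu,0})-\delta_{\rm plain}\\
 &\ge H(R'_\nu|G')+H(D_{\nu,0}|J_j)-\delta_{\rm plain}.
\end{align*}
The conditioning variable in $\lay{N,R'}$ determines both $G'$ and
$J_j\Gamma$, so
$$
 H(R'_\nu|G')+H(N_\nu|J_j\Gamma)\ge\lay{N,R'}.
$$
Adding the last three displays and (\ref{eq:sm}) over all tests, together with
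the bound for the branching, gives (\ref{eq:drop}).

Each list of digits above was treated as a single variable, and the same
dependencies were used for every source and every round. This proves the last
claim of the lemma.
\end{proof}

A copy of $V$ over $KB$ would satisfy (\ref{eq:copy}). In an entropy
inequality, however, we cannot simply form functions of $W$ and of such a copy:
they have to be among the witnesses. We solve this by hiding $W$ in a long
independent list.

\begin{lemma}\label{lem:step}
Let $\CC_u$ consist of the tuples $\bS$ given by random elements of
$\Omega_{h+3-u}^d$, over all sources, parameters as above, and $d$. Then
$\Phi$ satisfies the hypotheses of Lemma \ref{lem:ind}.
\end{lemma}

\begin{proof}
We first describe the intended witnesses. Given $W\in\Omega_t^d$, take i.i.d.\
copies $W_1,\dots,W_m$ independent of $W$. Choose $\iota$ uniformly among the
indices with $W_\iota=W$, or among all indices if there is none. Put
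$\kappa=(\iota,(W_i)_{i\ne\iota})$.

For each function $F$ used in Lemma \ref{lem:round}, put
$$
 \hat F=\big(F(W_i,V(W))\big)_{i\le m}.
$$
Call $F$ \emph{old} if it is one of $W,K,B$ or a member of $\bS$. These do not
depend on the label, and we also keep $F=F(W)$ as a variable. Let $\Pi$ be the
list $(W_i)$ with each member blanked if its value of $KB$ agrees with that of
$W$. Consider the following conditions.
\begin{enumerate}
\item The $\hat F$ satisfy the dependencies used in Lemma \ref{lem:round}, and
$\hat\Lambda\equiv V$.
\item For old $F$: $F$ is a function of $W$, $\hat F$ is a function of
$\hat W$, and $F\kappa\equiv\hat F\kappa$.
\item $I(W;\hat W)=0$ and $I(W;\kappa)=0$.
\item $\Pi$ is a function of $KB\hat W$ and also of $KB\kappa$, and $\hat O$
is a function of $\Pi\hat\Lambda$.
\end{enumerate}
All defects tend to zero as $m\to\infty$. For the last dependency, note that a
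blanked $W_i$ has the same $V$ as $W$ at every coordinate with $\rho_t=1$, so
its $O$ is blank. The other dependencies hold outside the event
$W_\iota\ne W$. This event has exponentially small probability, while the
logarithms of the alphabet sizes are $O(m)$. Finally, let $p$ be the
distribution of $W$. If $w$ occurs $n_w>0$ times in a sequence $x$, then
$$
 \Pr(\kappa=(i,x)\mid W=w)=p^{m-1}(x)\,p(w)/(n_w+1).
$$
By the law of large numbers, these finitely many distributions approach
$p^{m-1}(x)/m$ in total variation. Thus $I(W;\kappa)\to0$.

\smallskip
Now let \emph{arbitrary} variables with these names be given, and suppose for
the moment that 1)--4) hold exactly. Attach any $Z$ to $\bS$. By 2) and 3),
$WZ$ is independent of $\hat W$, and also of $\kappa$.

Copy the hatted variables over $Z,K,B,\Pi$ and the old hatted variables. That
is, sample them afresh from their conditional distribution given these. Denote
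the copies by primes; old hatted variables equal their copies. We have
$$
 I(\hat\Lambda';\hat W|ZKB)=I(V;\hat W|ZKB)=0.
$$
All variables over which we copied are functions of $ZKB\hat W$. Therefore
\begin{equation}\label{eq:indep}
 I(\hat\Lambda';W\hat W\kappa|ZKB)=0.
\end{equation}
In particular, $\kappa$ is independent of $WZ\hat\Lambda'$.

Consider the entropies of the primed variables conditioned on $Z\kappa$. For
old variables they are the entropies of the unhatted ones conditioned on $Z$.
The first equality in (\ref{eq:copy}) follows from (\ref{eq:indep}) and 2).
The second follows from 2) and 4). The third holds because $\kappa$ can be
dropped from the conditioning, and
$$
 I(\hat\Lambda';B|KZ)=I(\hat\Lambda;B|KZ)=I(V;B|KZ).
$$
So Lemma \ref{lem:round} applies and gives
$$
 \Phi(\bS|Z)\le\Phi\big((\hat\bS^+)'|Z\kappa\hat J'\big)
 +\sum\nolimits_j\Theta(\hat\bT_j'|Z\kappa\hat J_j').
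$$
Attaching and copying are possible for all distributions, and provide exact
linear equalities. We may therefore relax 1)--4). Let $e_0$ be the resulting
multiple of their total defect; it does not involve $Z$ or the copies. The
primed tuple has the same distribution as the hatted one, so Lemma
\ref{lem:race} yields, for all distributions,
$$
 \Phi^*(\bS)\le\Phi^*(\hat\bS^+)+e_0+\sum\nolimits_je_\Theta(\hat\bT_j,\bU_j).
$$
This is (a).

For (b), take the intended witnesses with $m$ so large that $e_0$ is small.
Each $\hat\bT_j$ comes from a race. Pass to a power on which all the $\bU_j$
given by Lemma \ref{lem:race} exist, using a common multiple of their block
lengths, and attach them. The tuple $\hat\bS^+$ comes from a random element of
a power of $\Omega_{t+1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $e'$ be the form given by Lemmas \ref{lem:ind} and \ref{lem:step}. Form a
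tuple $\bS$ in which $V$ and the $C_j$ are taken from the source, $K$ is
constant, each $A_f$ is $V$ paired with a witness, and all other members are
witnesses. Put
$$
 \varphi=\Psi(\mathbf X)-\Phi(\bS)+e'(\bS,\bU').
$$

To prove validity, attach any $Z$ to $V$. Conditioning on $Z$ lowers
$H(E|C_j\Xi)$ by at most $I(V;Z|C_j)$. It does not increase
$H(R_\nu|R_{<\nu}R^-)$. Nor does it increase $I(A_f;U_f|G_f)$, since $A_f$
contains $V$. Hence
$$
 \Psi(\mathbf X|Z)-\Psi(\mathbf X)\le\Phi(\bS|Z)-\Phi(\bS)\le e'-\Phi(\bS),
$$
so $\Psi^*(\mathbf X)\le\varphi$. Applied to i.i.d.\ copies of $\mathbf XZ$,
this also gives $n\Psi^*(\mathbf X)\le\varphi(\bU,\mathbf X^n)$.

For the other direction, take the tuple $\bS$ on $\Omega_1$, with $V$ from the
source and all $\rho_t$ and $\xi$ uniform and independent. Given $A_f$, the
list $U_f$ is uniform on a group determined by $G_f$. So the terms
$I(A_f;U_f|G_f)$ vanish, and for large $M$
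\begin{align*}
 \Psi(\mathbf X)-\Phi(\bS)&=\mathbb E\log m_0(V)-s\,H(\rho_0,\dots,\rho_h)\\
 &\le\mathbb E\,\ell(V)+3\sigma=\Psi^*(\mathbf X)+3\sigma
\end{align*}
by (\ref{eq:ell}). Lemma \ref{lem:ind} provides $n$ and $\bU'$ with
$e'(\bS^n,\bU')\le\sigma n$. For these witnesses
$\varphi\le n(\Psi^*(\mathbf X)+4\sigma)$. As $\sigma$ was arbitrary, Theorem
\ref{thm:gen} follows, and with it Theorem \ref{thm:main}.
\end{proof}

\end{document}
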